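# Starvation in Prioritized Sweeping Is Rare but Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract**

Prioritized sweeping is known to converge even though it may *starve* a state, that is, back it up only finitely often. We ask when this happens. For almost every initial value function it does not, and the largest-Bellman-error rule gives every state $\Omega(\log t)$ of its first $t$ backups. This bound is tight on an open set of initial values for an eleven-state Markov chain. For a given input, however, both starvation and termination are undecidable. For every rational discount factor, this holds on one fixed Markov chain with zero initial values and a single negative reward. Starvation is $\Sigma_2$-complete for the original algorithm at every rational discount factor, and for the largest-error rule exactly when that factor exceeds $1/2$.

**Keywords:** prioritized sweeping, starvation, asynchronous dynamic programming, Gauss–Southwell method, undecidability.

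## 1 Introduction

Prioritized sweeping plans in a Markov decision process by backing up, at each step, the state that appears to need it most. The original algorithm, PS (Moore & Atkeson, 1993), measures need by recent changes at a state's successors. The exact form of generalized prioritized sweeping, GenPS (Andre, Friedman, & Parr, 1998), measures it by the Bellman error.

The classical theory of asynchronous dynamic programming assumes that no state is starved (Bertsekas & Tsitsiklis, 1989). Li and Littman (2008) observed that neither algorithm guarantees this, and proved convergence by treating the starved states separately. Their proof never needs to identify those states. This note asks which states are starved, and how few backups the others can receive.

We know of no earlier answer to either question. For Markov chains, GenPS is the Gauss–Southwell method, whose geometric convergence follows from Frommer and Szyld (2022). Their bounds concern the total error and do not say how backups are shared. The closest decision problems concern synchronous value iteration. Balaji et al. (2019) show that predicting its chosen action at a time given in binary is EXPTIME-complete. Varonka and Watanabe (2025) show that one can decide whether it reaches its fixed point, provided the dimension is two or the initial vector is comparable to the fixed point. In both works the difficulty comes from maximizing over actions. Our constructions have one action, so all their difficulty comes from the order of backups.

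Section 2 fixes notation and settles the case of monotone runs. Section 3 proves the logarithmic bound and its tightness. Section 4 proves undecidability and determines its degree. Section 5 lists consequences for the analysis of planning algorithms.

## 2 Preliminaries

Consider a finite Markov decision process (MDP) $\langle S,A,T,R,\gamma\rangle$ with $n$ states and $\gamma\in(0,1)$. We allow $\sum_{s'}T(s'|s,a)<1$. The missing probability leads to a terminal state of value zero, which we do not count in $S$. A *successor* of $s$ is a state $s'\in S$ with $T(s'|s,a)>0$ for some $a$. The Bellman error of $V$ at $s$ is

$$E(s;V)=\max_{a}\Big[R(s,a)+\gamma\sum_{s'}T(s'|s,a)V(s')\Big]-V(s),$$

and a *backup* of $s$ adds $E(s;V)$ to $V(s)$. We call $e=V-V^*$ the *value error*, and say that $s$ is *exact* if $e(s)=0$. All norms are maximum norms. By contraction, backups never increase $\|e\|$, and $\|E\|\ge(1-\gamma)\|e\|$.

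A *chain* is an MDP with one action. We specify its transitions by $W(s,s')=\gamma T(s'|s)$, which may be any nonnegative matrix with row sums at most $\gamma$. In a chain, $E=We-e$, and a backup of $s$ replaces $e(s)$ by $(We)(s)$. If $W(s,s)=0$, the backup equivalently adds $W(s',s)E(s)$ to every other $E(s')$ and resets $E(s)$ to zero.

### 2.1 Prioritized-Sweeping Algorithms

At step $t$, both algorithms back up a state $s_t$ of largest priority $H_t$. Ties are broken by a fixed order, arithmetic is exact, and the run *terminates* when all priorities are zero.

1. GenPS uses $H_t(s)=|E(s;V_t)|$.
2. PS starts from positive priorities. After a backup changes $V(s_t)$ by an absolute amount $\Delta_t$, it resets $H(s_t)$ to zero. It then raises each $H(s)$ to $\Delta_t\max_aT(s_t|s,a)$ if that is larger.

Both satisfy $V_t\to V^*$ (Li & Littman, 2008, Theorems 1 and 2). A terminating run ends at $V^*$, since zero priority implies zero Bellman error.

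More generally, call a run *$K$-greedy* if it always satisfies $|E(s_t;V_t)|\ge\|E(\cdot;V_t)\|/K$ and terminates when $E=0$. This covers every priority function that is within constant factors of the absolute Bellman error.

### 2.2 Which States Are Starved?

Say that a state *settles* if it is exact from some step on.

**Lemma 1.** *GenPS starves $s$ if and only if $s$ settles. PS starves $s$ if and only if all successors of $s$ settle.*

*Proof.* By convergence, a state settles if and only if its value changes finitely often. Every GenPS backup changes a value, which gives the first claim.

If all successors of $s$ settle, PS eventually stops raising $H(s)$, so $s$ is starved. Suppose instead that $s$ is starved while some successor changes infinitely often. Then $H_t(s)$ is eventually positive and nondecreasing. But $\Delta_t\to0$, so the priorities of the unstarved states tend to zero. Hence $s$ is eventually preferred to all of them, a contradiction. □

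**Example 1.** *Let $s$ have reward zero and move with equal probability to two absorbing states with rewards $1$ and $-1$. Let $V_1=0$. After $k$ backups each, the absorbing states have Bellman errors $\pm\gamma^k$. Between their next two backups, $|E(s)|=\gamma^{k+1}/2$, and afterwards $E(s)=0$ again. So GenPS never backs up $s$, although its Bellman error is nonzero infinitely often. PS backs it up infinitely often.*

The example uses errors of both signs. Without them, the question is easy. The following argument adapts the sign analysis of Varonka and Watanabe (2025).

**Proposition 1.** *For rational inputs with $E(\cdot;V_1)\ge0$ or $E(\cdot;V_1)\le0$, the states starved by PS and by GenPS can be found in polynomial time. This includes the case $V_1=0$, $R\ge0$.*

*Proof.* The values move monotonically to $V^*$, so exact states stay exact. By convergence, a state that never becomes exact is backed up infinitely often.

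If the values increase, a backup makes $s$ exact if and only if *some* optimal action at $s$ has only exact successors. If they decrease, it is necessary that *every* optimal action have only exact successors, and this is sufficient once $V_t$ is close to $V^*$. The settling states are therefore the closure of the initially exact states under the relevant rule. Compute $V^*$ by linear programming, form this closure, and apply Lemma 1. □

## 3 Starvation Is Rare

We first show that typical runs return to every state, and then that they may do so very seldom.

### 3.1 A General Lower Bound

We need the following crude form of geometric convergence.

**Lemma 2.** *There is $N=N(n,\gamma)$ such that any $N$ consecutive GenPS backups reduce $\|e\|$ by at least half.*

*Proof.* Scale so that $\|e\|=1$ at the start. While $\|e\|>1/2$, each backup changes a value by more than $(1-\gamma)/2$. Choose $j$ with $4\gamma^j<(1-\gamma)/2$. Let $N_k$ bound the length of a stretch of such backups that involves at most $k$ states, with $N_0=0$.

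Take a stretch involving a set $U$ of $k$ states. Freezing the values outside $U$ gives a contraction whose fixed point $V'$ satisfies $\|V'-V^*\|\le1$. Cut the stretch into blocks, ending each block as soon as it has covered $U$. A block has length at most $N_{k-1}+1$, and each complete block multiplies $\|V-V'\|$ by at most $\gamma$. After $j$ blocks, no backup can change a value by more than $4\gamma^j$. So we may take $N_k=j(N_{k-1}+1)$ and $N=N_n+1$. □

**Theorem 1.** *Suppose that no action leads to the terminal state with certainty. For almost every $V_1$, neither PS nor GenPS starves any state, and GenPS gives every state $\Omega(\log t)$ of its first $t$ backups.*

*Proof.* By Fubini's theorem, it suffices to fix $V$ and consider $V_1=V+c\mathbf 1$ for $c\in\mathbb R$. Let $\beta=\gamma\min_{s,a}\sum_{s'}T(s'|s,a)>0$.

Fix a sequence of $t$ backups and a state $s$, and let $f(c)$ be the resulting value error at $s$. By induction on $t$,

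$$f(c')-f(c)\ge\beta^t(c'-c)\qquad\text{for }c'>c.$$

So $f$ has at most one zero. Outside a countable set of $c$, no state is ever exact, and Lemma 1 rules out starvation.

Moreover, $|f(c)|\le(\beta/2n)^t$ on a set of measure at most $2(2n)^{-t}$. There are $n^{t+1}$ choices of sequence and state. By the Borel–Cantelli lemma, for almost every $c$ we have $|e_{t+1}(s)|>(\beta/2n)^t$ for all $s$ and all large $t$. By Lemma 2, there is an integer $C$ such that $\|e_{Ct}\|<(\beta/2n)^t$ for all large $t$. Hence every state is backed up between steps $t$ and $Ct$. □

### 3.2 Tightness of the Bound

One might expect a typical run to give each state a positive fraction of the backups. The next theorem shows that it need not.

**Theorem 2.** *For every $\gamma$, there is an eleven-state chain satisfying the assumption of Theorem 1, and a nonempty open set of initial value functions, on which GenPS gives one state only $O(\log t)$ of its first $t$ backups.*

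The idea is to make the cancellation in Example 1 self-correcting. The order of backups detects the sign of the imbalance between a positive and a negative stream of errors. It then applies a correction whose size shrinks geometrically. Sign feedback with shrinking steps is familiar from CORDIC (Volder, 1959) and quantized control (Brockett & Liberzon, 2000).

*Proof.* Let $\epsilon=1/100$ and $\rho=\gamma/100$. The rewards are arbitrary. Each row of $W$ is given below as a weighted sum of successors.

| State | Row of $W$ |
|---|---|
| $p_i$ ($i=1,2,3$) | $\rho^2v_i$ |
| $b$ | $\rho(\tfrac32p_1+\tfrac12p_2+p_3)$ |
| $g$ | $\rho p_1+\rho^2b$ |
| $b'$ | $\rho p_3$ |
| $g'$ | $\rho(\tfrac12p_1+\tfrac12p_2+2p_3)+\rho^2b'$ |
| $v_1$ | $\rho^2((1-\epsilon)p_1+\epsilon p_2)$ |
| $v_2$ | $\rho^2p_2$ |
| $v_3$ | $\rho b'+2\epsilon\rho^3(g+g')$ |
| $s$ | $\rho(p_1+p_3)$ |

Ties favor $g$ over $b$ and $g'$ over $b'$. Since $s$ is nobody's successor, we first study the other ten states.

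*Rounds.* We show that their backups fall into rounds. Round $k$ begins with the following Bellman errors, in units of $\rho^{4k}$, and with all others zero:

$$E(p_1)=z_k+w_k,\quad E(p_2)=z_k-w_k,\quad E(p_3)=m_k-z_k,\quad E(v_3)=\rho^2r_k.$$

Assume for now that

$$|z_k-w_k-0.9|\le0.01,\quad 0<w_k\le0.11,\quad |m_k|\le3\epsilon w_k,\quad |r_k|\le3\epsilon w_k.\tag{1}$$

The round then has four stages. In stage $j$, each backup has size between $\rho^{j-1}/2$ and $2\rho^{j-1}$. Every state not awaiting a backup in that stage has $|E|\le6\rho^j$, so the stages occur in order.

1. The $p_i$ are backed up. This gives $b,g,b',g'$ the respective errors $\rho(z_k+w_k+m_k)$, $\rho(z_k+w_k)$, $\rho(m_k-z_k)$ and $\rho(2m_k-z_k)$.
2. These four states are backed up. Since $|E(g)|-|E(b)|=|E(g')|-|E(b')|=-\rho m_k$, there are two cases. If $m_k\le0$, then $g$ precedes $b$ and $g'$ precedes $b'$. Otherwise both orders are reversed.
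3. The $v_i$ are backed up, which gives the $p_i$ their errors for the next round.
4. If $m_k\le0$, then $g$ and $g'$ still hold the errors they received from $b$ and $b'$, whose sum is $\rho^3(w_k+2m_k)$. They are backed up again, leaving an error at $v_3$. If $m_k>0$, this stage is empty.

Collecting terms, $z_k-w_k$ is constant, $w_{k+1}=(1-\epsilon)w_k$, and

$$\begin{aligned}
r_{k+1}&=2\epsilon(w_k+2m_k)\,\mathbb I(m_k\le0),\\
m_{k+1}&=m_k-\epsilon w_k+r_k+2\epsilon\rho^2\big(1+\rho^2\mathbb I(m_k>0)\big)(w_k+2m_k).
\end{aligned}$$

*Stability.* Put $\mu_k=m_k/(\epsilon w_k)$. Start from $z_0=1$, $w_0=0.1$, $\mu_0=1$ and $r_0=0$, which gives $|\mu_1|<0.01$. The two comparisons in stage 2 of round 0 are strict. Hence any sufficiently small perturbation of all the initial Bellman errors still leads to a round 1 of the stated form, with $r_1=0$ and nearly the same $z_1,w_1,\mu_1$. The map $V_1\mapsto E(\cdot;V_1)$ is an affine bijection, so this describes an open set of initial values.

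We claim that $|\mu_k|\le3$ and $|\mu_k-\mu_{k-1}|\le1.2$ for all $k\ge1$. Assuming this up to $k$, the recurrences give

$$(1-\epsilon)\mu_{k+1}=\mu_k-1+2\,\mathbb I(\mu_{k-1}\le0)\frac{1+2\epsilon\mu_{k-1}}{1-\epsilon}+\xi_k,\qquad|\xi_k|\le3\rho^2.$$

If $\mu_{k-1}\le0$, then $\mu_{k+1}-\mu_k\in[0.8,1.2]$, so $-3\le\mu_{k+1}\le2.4$. If $\mu_{k-1}>0$, then $\mu_{k+1}-\mu_k\in[-1.2,-0.8]$, so $-2.4\le\mu_{k+1}\le3$. This proves the claim, and with it Eqn. 1 in every round.

*Backups of $s$.* Assign each backup of $s$ to the round of the next backup of another state. In round $k$, $E(s)$ receives two increments, from $p_1$ and $p_3$, whose sum is $\rho^{4k+1}(w_k+m_k)$. So $s$ is backed up at most three times per round. Its last backup in a round cannot fall between these increments, because the second would force another backup before stage 3.

Let $1\le k<k'$ be consecutive rounds among those in which $s$ is backed up. Before its first backup in round $k'$, completed pairs of increments contribute at most $2\rho^{4k+1}w_k$ to $|E(s)|$. An unpaired increment contributes at most $2\rho^{4k'+1}$, and only during stage 1. To be chosen, $s$ needs $|E(s)|\ge\rho^{4k'}/2$ during stage 1, and $|E(s)|\ge\rho^{4k'+3}/2$ later in the round. In either case,

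$$2\rho^{4k+1}w_k\ge\rho^{4k'+3}/2.$$

Since $w_k$ decays geometrically, $k'\ge(1+c)k-1$ for a constant $c>0$. Thus $s$ is backed up in only $O(\log t)$ of the first $t$ rounds. □

## 4 Starvation Is Undecidable

From now on, all inputs are rational. We build a chain that simulates a counter machine whenever its backups obey two conditions, and then verify those conditions for each algorithm.

### 4.1 A General Simulation Lemma

A *two-counter machine* has a finite set $Q$ of control states and counters $c_1,c_2\in\mathbb N$. Each nonhalting $q\in Q$ tests one counter $i_q$ for zero. The outcome determines the next control state and a change of $-1$, $0$ or $1$ in each counter, never making it negative. These machines simulate Turing machines under a computable encoding of inputs (Minsky, 1967). Fix one.

**Encoding.** We use a standard piecewise-linear encoding, in the tradition of Koiran, Cosnard, and Garzon (1994). Fix an integer $K\ge1$, and let $m=13K$ and $L=m^2$. Encode $(q,c_1,c_2)$ by a vector $x$ indexed by $D=\{0,1,2\}\sqcup Q$:

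$$x(0)=1,\qquad x(i)=L^{-c_i}\quad(i=1,2),\qquad x(q')=\mathbb I(q'\ne q).$$

The *tests* are the linear forms $x(0)$, $x(q)$ and $x(q)+x(i_q)$, for nonhalting $q$. At a code or at the zero vector, each test is either *on*, with value in $[1,2]$, or *off*, with value in $[0,1/L]$.

Each branch of each instruction acts linearly on codes. The zero branch of $q$ applies when $x(q)+x(i_q)$ is on and $x(q)$ is off. The other branch applies when $x(0)$ is on and $x(q)+x(i_q)$ is off. In both cases, the indicator of the branch is the difference of the two test indicators. Hence there are rational matrices $F_\ell$, one per test $\ell$, such that

$$f(x)=\sum_\ell\mathbb I(\ell\text{ is on at }x)\,F_\ell x$$

maps each code to the next one, and maps halting codes and $0$ to $0$.

Let $x_0$ encode the start configuration. Set $x_{-1}=0$ and $x_{k+1}=f(x_{k-1})$, so that $x_k=0$ for odd $k$. Let $k_0$ be the first even $k$ with $x_k=0$, or $\infty$ if the machine never halts. Then $z_k=x_k(0)+x_{k-1}(0)$ equals $1$ for $k<k_0$ and $0$ afterwards.

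**Target values.** Add an index $*$ with $x_k(*)=0$. For $i\in D\cup\{*\}$ and each test $\ell$, define

$$u_k(i)=b_k(i)=z_k+x_k(i),\qquad u_k(\ell)=z_k/L+\ell(x_k),$$

$$g_k(\ell,i)=m\,u_k(\ell)+\frac1m\begin{cases}b_{k-1}(i),&\text{if }\ell\text{ is on at }x_{k-1},\\ \rho^2b_k(i),&\text{otherwise,}\end{cases}\tag{2}$$

where $\rho\in(0,1)$ is chosen below. Write $y_k=(b_k,g_k)$. Both $u_k$ and $y_k$ vanish at $k=k_0$. For $k<k_0$, all their entries lie in $[1/L,L]$, and

$$b_k(i)\in[1,2],\qquad g_k(\ell,i)\in\begin{cases}[m,4m],&\text{if }\ell\text{ is on at }x_k,\\ [1/m,4/m],&\text{otherwise.}\end{cases}\tag{3}$$

If a test is on at $x_{k-1}$, then $x_k=0$. Therefore

$$m\big(g_k(\ell,i)-g_k(\ell,*)\big)-\rho^2\big(b_k(i)-b_k(*)\big)=\mathbb I(\ell\text{ is on at }x_{k-1})\,x_{k-1}(i).$$

It follows that $x_{k+1}$ is a fixed linear function of $y_k$. So is $z_{k+1}=x_{k+1}(0)+b_k(0)-b_k(*)$. Thus

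$$u_{k+1}=Cy_k\tag{4}$$

for a matrix $C$ that does not depend on the start configuration and whose entries are rational polynomials in $\rho$. Choose $\Lambda\ge m+1$ so that the absolute row sums of $C$ are at most $\Lambda-1$ for all $\rho\in(0,1)$.

**The chain.** The *first layer* has two states $u^\pm(j)$ for each coordinate of $u$. The *second layer* has two states $y^\pm(j)$ for each coordinate of $y$, also written $b^\pm(i)$ and $g^\pm(\ell,i)$. One further state, $s^0$, has no successors. The weights are

$$\begin{aligned}
W(u^\pm(j),y^\pm(j'))&=\rho\max\{C_{jj'},0\},&W(b^\pm(i),u^\pm(i))&=\rho,\\
W(u^\pm(j),y^\mp(j'))&=\rho\max\{-C_{jj'},0\},&W(g^\pm(\ell,i),u^\pm(\ell))&=\rho m,\\
W(u^\pm(j),s^0)&=\rho,&W(g^\pm(\ell,i),b^\pm(i))&=\rho^2/m.
\end{aligned}$$

With $n$ the number of states, take any positive rational

$$\rho<\gamma/(4Kn\Lambda L^2).\tag{5}$$

The row sums of $W$ are then at most $\Lambda\rho<\gamma$. Let $V_1=0$. The second layer has reward zero, and

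$$R(s^0)=-L/\rho,\qquad R(u^\pm(j))=L\pm\big(\rho^2u_1(j)-u_0(j)\big)\ge0.$$

Only the rewards depend on the start configuration. Substitution in the Bellman equation shows that the initial value errors are $\pm u_0$ on the first layer and $\pm\rho y_0$ on the second.

**Lemma 3.** *Suppose that $s^0$ is backed up first, and that the following backups form stages $0,1,2,\ldots$ subject to two conditions for $k<k_0$:*

1. *Stage $2k$ backs up each first-layer state once, and stage $2k+1$ backs up each second-layer state once.*
2. *In stage $2k+1$, $g^\pm(\ell,i)$ precedes $b^\pm(i)$ if and only if $\ell$ is on at $x_k$.*

*As long as these conditions are obeyed, the backups of stage $2k$ change value errors from $\pm\rho^{2k}u_k$ to $\pm\rho^{2k+2}u_{k+1}$. Those of stage $2k+1$ change them from $\pm\rho^{2k+1}y_k$ to $\pm\rho^{2k+3}y_{k+1}$. In particular, if the machine halts, then $V=V^*$ after stage $2k_0-1$.*

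The first condition provides a clock. The second provides branching, since $g$ sees either the old or the new value of $b$.

*Proof.* State $s^0$ is exact after its backup. We proceed by induction on the remaining backups. The claim for the first layer is Eqn. 4. The claim for $b^\pm(i)$ holds because $b_{k+1}(i)=u_{k+1}(i)$. When $g^\pm(\ell,i)$ is backed up, the value error at $b^\pm(i)$ is $\pm\rho^{2k+1}b_k(i)$ if $\ell$ is on at $x_k$, and $\pm\rho^{2k+3}b_{k+1}(i)$ otherwise. These are the two cases of Eqn. 2. Finally, $u_{k_0}$ and $y_{k_0}$ vanish. □

### 4.2 Undecidability for GenPS and PS

We give PS the initial priorities $H_1=|R|+\rho^2$.

**Theorem 3.** *Consider PS, or any $K$-greedy run, on the chain above. If the machine halts, the run terminates at $V^*$. Otherwise it backs up every state except $s^0$ infinitely often.*

*Consequently, for every rational $\gamma\in(0,1)$, there is a fixed transition matrix for which termination and starvation of a fixed state are undecidable given the rewards. This holds with $V_1=0$ and only one negative reward.*

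*Proof.* State $s^0$ is chosen first, because all other rewards are at most $2L$. Its priority is zero afterwards. Assume that the conditions of Lemma 3 have been obeyed up to some point in stage $j<2k_0$. Call a state *due* if it still awaits its backup in this stage.

Due states have $|e|\in[\rho^j/L,L\rho^j]$, and all others have $|e|\le L\rho^{j+1}$. Hence $\|We\|\le\Lambda L\rho^{j+1}\le\rho^j/(2L)$, which gives

$$\tfrac12|e(s)|\le|E(s)|\le\tfrac32|e(s)|\ \text{ if $s$ is due},\qquad |E(s)|\le2\Lambda L\rho^{j+1}\ \text{ otherwise}.\tag{6}$$

*$K$-greedy runs.* By Eqns. 5 and 6, only due states can be chosen. Suppose $j=2k+1$ and both $g=g^\pm(\ell,i)$ and $b=b^\pm(i)$ are due. By Eqn. 3, $|E(b)|\in[\rho^j/2,3\rho^j]$. If $\ell$ is on at $x_k$, then $|E(g)|\ge m\rho^j/2>K|E(b)|$. Otherwise $K|E(g)|\le6K\rho^j/m<|E(b)|$. So both conditions continue to hold.

*PS.* Write $h=\gamma H$. Then $h(s)$ is the largest $W(s,s_t)\Delta_t$ since the last backup of $s$, with the initial priority included if there has been none. Eqn. 6 bounds every earlier $\Delta_t$ within the two layers.

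First consider a state that is not due. Backups in stage $j$ contribute at most $\frac32\Lambda L\rho^{j+1}$ to its $h$. The only other possible contributions are an initial priority of at most $\rho^2$ and, for a $g$-state, at most $3\rho^{j+1}/m$ from its $b$-state in stage $j-1$. So $h\le2\Lambda L\rho^{j+1}$.

Now consider the due states.

- A first-layer state has $h\ge L$ if $j=0$, because of the backup of $s^0$. If $j=2k>0$, its entry of $u_k=Cy_{k-1}$ is at least $1/L$, so some term of that sum has absolute value at least $1/(nL)$. The corresponding successor was backed up in stage $j-1$, giving $h\ge\rho^j/(2nL)$.
- A $b$-state has $h\in[\rho^j/2,3\rho^j]$.
- Let $j=2k+1$. The state $g^\pm(\ell,i)$ receives from $u^\pm(\ell)$ between $\frac12$ and $\frac32$ times $m\,u_k(\ell)\rho^j$. Its other contributions, from its initial priority or from $b^\pm(i)$ in stage $j-2$ or $j$, are at most $3\rho^j/m$. Hence $h\in[m\rho^j/2,5m\rho^j]$ if $\ell$ is on at $x_k$, and $h\in[\rho^j/(2m),3\rho^j/m]$ otherwise.

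By Eqn. 5, every due state outranks every state that is not due, which gives Condition 1. The last two items give Condition 2.

If the machine never halts, the stages continue forever. If it halts, Lemma 3 gives $V=V^*$. A $K$-greedy run then terminates at once, and PS terminates within $n$ further backups. Choosing a universal machine completes the proof. □

### 4.3 The Degree of Undecidability

Recall that a $\Sigma_1$ property has the form $\exists t\,P$, and a $\Sigma_2$ property has the form $\exists t\,\forall t'\,P$, where $P$ is decidable. A $\Sigma_2$-complete problem remains undecidable with an oracle for the halting problem (Soare, 1987).

**Theorem 4.** *Fix a rational $\gamma\in(0,1)$, and consider the problem of deciding whether a given state of a given MDP is starved from a given initialization.*

1. *For PS, it is $\Sigma_2$-complete.*
2. *For GenPS, it is $\Sigma_2$-complete if and only if $\gamma>1/2$. It is $\Sigma_1$-complete if $\gamma<1/2$, and Turing equivalent to the halting problem if $\gamma=1/2$.*

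*Each hardness claim holds for a chain with a fixed transition matrix.*

*Proof.* Starvation is a $\Sigma_2$ property by definition, and Theorem 3 shows that it is $\Sigma_1$-hard. Appendices A and B prove the two $\Sigma_2$-hardness claims. It remains to give upper bounds for GenPS when $\gamma\le1/2$.

Suppose GenPS backs up an exact state $s$ at step $t$, and let $\theta=\|E(\cdot;V_t)\|>0$. Then $|V_{t+1}(s)-V^*(s)|=\theta$. A backup at any step $t'\ge t$ leaves its state within $\theta+\gamma\|V_{t'}-V_t\|$ of that state's value at step $t$. By induction, $\|V_{t'}-V_t\|<\theta/(1-\gamma)$ for all $t'\ge t$. Consequently,

$$|V_{t'}(s)-V_{t+1}(s)|<\frac{\gamma\theta}{1-\gamma}\le\theta\qquad\text{for all }t'>t.$$

If $\gamma<1/2$, this contradicts convergence. So exact states are never backed up, and $s$ is starved if and only if it is exact at some step. This is a $\Sigma_1$ property, since $V^*$ is rational and computable.

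If $\gamma=1/2$, the inequality shows that $s$ is never exact again. So $s$ is starved if and only if it is exact at some step and is never backed up while exact. Two queries to a halting oracle decide this. □

## 5 Consequences for Asynchronous Planning

- Rate analyses of asynchronous methods often assume that every state is updated in every window of some fixed length (Bertsekas & Tsitsiklis, 1989). By Theorem 2, GenPS violates this assumption on an open set of inputs. There, $t$ backups contain only $O(\log t)$ complete sweeps, although the error falls geometrically in $t$.
- The convergence proof of Li and Littman (2008) uses the set of starved states and the last step at which one of them is backed up. By Theorem 3, the set is not computable. The step has no computable upper bound, since such a bound would decide termination.
- On a chain, synchronous value iteration reaches $V^*$ if and only if $W^ne_1=0$. A fixed sweep order admits the same test with $W$ replaced by the sweep matrix. Prioritization alone therefore makes this question undecidable.

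Our results concern exact arithmetic without a stopping tolerance. The logarithmic bounds are proved only for GenPS, and we have not determined their analogue for PS.

## A $\Sigma_2$-Hardness for PS

Deciding whether a Turing machine accepts only finitely many inputs is $\Sigma_2$-complete (Soare, 1987). Take a nonhalting two-counter machine that, given such a Turing machine, enumerates the accepted inputs and visits a marked control state $q^*$ once for each. In the chain of Section 4.1, put

$$\sigma_k=b_k(0)-b_k(q^*)\in\{0,1\}.$$

Then $\sigma_k=1$ exactly when $x_k$ encodes a visit to $q^*$. So it is $\Sigma_2$-hard to decide whether $\sigma_k=1$ only finitely often.

In both appendices we add states of reward zero. None is a successor of an original state, so the original backups keep their order.

For PS, add states $d$ and $s$, with initial priorities $\rho^2$ and

$$W(d,b^+(0))=W(d,b^-(q^*))=W(s,d)=\rho.$$

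During stage $2k+1$, we have $h(d)\le3\rho^{2k+2}$, which is below the priority of every due state. After that stage, $h(d)\ge\rho^{2k+2}/2$, which exceeds every priority of an original state in stage $2k+3$. So $d$ is backed up once between these two stages, and receives the value error $\rho^{2k+4}\sigma_{k+1}$. These are its only backups. Hence $d$ settles if and only if $\sigma_k=1$ finitely often. By Lemma 1, this is also when $s$ is starved. □

## B $\Sigma_2$-Hardness for GenPS with $\gamma>1/2$

We attach a path along which several small Bellman errors add up to a value error large enough to trigger a backup of an exact state.

Choose rationals $\alpha\in(1/2,\gamma)$ and $\kappa\in(0,1)$ with $\alpha\kappa/(1-\alpha)>1$. Define

$$P_1(\sigma)=1,\qquad P_i(\sigma)=\alpha P_{i-1}(\sigma)+\kappa\sigma.$$

Since $P_i(1)\to\kappa/(1-\alpha)$, we can fix $N$ with $\alpha P_N(1)>1$. Use the machine of Appendix A with $\rho=\omega^2$, where $\omega$ is a sufficiently small positive rational. All implied constants below are independent of $\omega$ and $k$.

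Add states $d_1,\ldots,d_N$ and $s$, with $W(d_i,d_{i-1})=\alpha$ for $i\ge2$ and $W(s,d_N)=\alpha$. Assign them the *loads*

$$\lambda_{d_1}(\sigma)=1,\qquad\lambda_{d_i}(\sigma)=\kappa\sigma\quad(i\ge2),\qquad\lambda_s(\sigma)=-\alpha P_N(\sigma).$$

Each load is affine in $\sigma$, and $b_k(*)=1$, so $\lambda(\sigma_k)$ is a fixed linear form in $b_k$. For each coefficient $c$ of $b_k(i)$ in this form, add a transition of weight $\omega|c|$ to $b^+(i)$ or $b^-(i)$, according to the sign of $c$. The new row sums are at most $\alpha+O(\omega)\le\gamma$. At the start of stage $2k$, these transitions contribute $\omega\rho^{2k+1}\lambda(\sigma_k)$ to $We$.

We claim that all new states have zero Bellman error at the start of stage $2k$. Equivalently,

$$e(d_i)=\omega\rho^{2k+1}P_i(\sigma_k),\qquad e(s)=0.$$

This holds for $k=0$, because the new states' rewards and their successors' values are zero. Assume it for $k$.

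The new Bellman errors stay zero during stage $2k$. During stage $2k+1$ they are $O(\omega\rho^{2k+1})$, so no new state is chosen. After that stage, measure Bellman errors in units of $-\omega\rho^{2k+1}$. Each new state has error $\lambda(\sigma_k)+O(\rho^2)$, and each original state has error $O(\omega)$. The comparisons below have fixed positive margins, so these remainders do not affect them.

- If $\sigma_k=0$, then $d_1,\ldots,d_N$ are backed up in order. When its turn comes, $d_i$ has error $\alpha^{i-1}$, which exceeds the absolute error $\alpha^N$ of $s$. Afterwards $e(d_N)=\omega\rho^{2k+3}P_N(\sigma_{k+1})$ exactly. Hence $(We)(s)=0=e(s)$, and $s$ is not backed up.
- If $\sigma_k=1$, then $s$ is backed up first, since $\alpha P_N(1)>1>\kappa$. Next come $d_1,\ldots,d_N$, because $d_i$ has error $P_i(1)>\kappa$ at its turn. This gives $s$ the error $\alpha P_N(1)$, and it is backed up again.

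In both cases, all new Bellman errors are now exactly zero, which proves the claim for $k+1$. Thus $s$ is backed up after stage $2k+1$ if and only if $\sigma_k=1$. It is starved if and only if this happens finitely often. □
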